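# Exact Reward-Proportional Sampling of Molecular Graphs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Flow Networks (GFlowNets) are trained to sample molecular graphs, up to isomorphism, in proportion to a reward that usually comes from a graph neural network. Symmetry corrections make this distribution the optimum of the training objective, but they do not show that any efficient algorithm can reach it. We prove that one can. For every message-passing reward of fixed depth, connected graphs of bounded degree can be sampled up to isomorphism, exactly in proportion to the reward, in expected polynomial time. The readout is arbitrary, and the exponent depends only on the dimension of the pooled embedding. The same holds for every network with a bounded receptive field, provided that ring systems have bounded size. If the network can see rings and ring systems are unbounded, even approximate sampling is intractable under a standard complexity assumption.

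## 1. Introduction

GFlowNets aim to generate each object with probability proportional to its reward (Bengio et al., 2021). In molecule generation, the objects are connected graphs of bounded degree, isomorphic graphs are the same object, and the reward is a learned proxy.

Kim et al. (2025) showed that a standard implementation misses this target. Node-by-node training yields probabilities proportional to $R(G)/|\mathrm{Aut}(G)|$, and scaling the reward by $|\mathrm{Aut}(G)|$ removes the bias. Their guarantee concerns a policy that satisfies every balance condition. A more basic question remains: **can the unbiased distribution be sampled efficiently at all?**

There are reasons for doubt. The number of molecular graphs grows faster than exponentially. A nonlinear readout can concentrate the reward on a tiny set of them, and the symmetry factor can be exponentially large.

This paper answers the question for rewards that pool local node embeddings. The contributions are as follows:

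- We give an exact sampler, running in expected polynomial time, for all message-passing rewards of fixed depth. It needs no assumption on the readout, the temperature, the number of cycles or the treewidth (Theorem 5.1).
- We obtain the same guarantee for arbitrary local embeddings, including those that detect rings, on graphs with bounded ring systems. In both cases the exponent is independent of the depth, the degree bound and the number of atom types.
- We show that the two restrictions cannot both be dropped, already at degree four and radius two (Theorem 5.3).

## 2. Related Work

**GFlowNets.** Correctness theorems for GFlowNets describe the minimizers of a balance objective (Bengio et al., 2021; Malkin et al., 2022). Kim et al. (2025) account for graph symmetries in these objectives, and Kim et al. (2026) use automorphism counts with a sequence representation of graphs. Silva et al. (2025) study the limits of graph neural networks as policies, and Hu et al. (2026) analyze the convergence of training. Our subject is the complexity of the target distribution itself.

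**Labeled graphs.** Neighborhood statistics can be encoded by colored half-edges (Bordenave & Caputo, 2015; see also Stamm et al., 2023), and we use this idea. Exact samplers for labeled structures are known for two-variable logic (Wang et al., 2023) and for bounded treewidth (Zou et al., 2026). Forgetting the labels of such a sample introduces the factor $1/|\mathrm{Aut}(G)|$.

**Unlabeled graphs.** Dixon & Wilf (1983) sample an unlabeled graph by drawing a graph together with an automorphism. Wormald (1987) replaces their exact counts by rejection, and Hébert-Johnson & Lokshtanov (2025) extend his method to chordal graphs. A recent preprint (arXiv:2612.23890) counts connected unlabeled graphs under joint-degree constraints in quasipolynomial time.

The closest work is Goldberg & Jerrum (1999). They sample uniformly, in polynomial time, an unlabeled connected multigraph with a given bounded degree sequence, and likewise an isomer with a given molecular formula. We adopt their plan: separate the trees and paths from a core of minimum degree three, and apply Burnside's lemma with rejection to the core.

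Their constraints do not prescribe which atoms are neighbors, whereas a neural reward does. This creates many kinds of half-edges, in numbers of unrelated sizes, and some combinations have no connected realization. Lemmas 4.6 and 4.7 give bounds that are uniform over all combinations. Lemma 4.8 sums over the combinations without listing them, which keeps the depth of the network out of the exponent. We know of no earlier polynomial-time sampler for general message-passing rewards on unlabeled graphs.

## 3. Preliminaries

### 3.1 Graph Theory

Graphs are simple and undirected, have maximum degree at most $\Delta$, and carry node and edge attributes from fixed finite sets. Let $\mathcal X_n$ be the set of isomorphism classes of connected graphs with $n$ nodes. The *ball* of radius $L$ at $v$ is the subgraph induced by the nodes within distance $L$ of $v$, rooted at $v$.

**Definition 3.1 (Weisfeiler–Leman labels).** The label $\chi_0(v)$ is the attribute of $v$. The label $\chi_{l+1}(v)$ consists of $\chi_l(v)$ and the multiset of pairs (attribute of $uv$, $\chi_l(u)$) over the neighbors $u$ of $v$.

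The output of $L$ message-passing layers at $v$ is a function of $\chi_L(v)$ (Morris et al., 2019; Xu et al., 2019).

**Definition 3.2 (Ring system).** Delete every edge that lies on no cycle of length at most $r$. The remaining components are the *$r$-ring systems*. Let $\mathcal X_n^{r,b}\subseteq\mathcal X_n$ consist of the graphs whose $r$-ring systems have at most $b$ nodes each.

Neither the number of ring systems nor the number of longer cycles is restricted. In particular, $\mathcal X_n^{2,1}=\mathcal X_n$.

We use Burnside's lemma in the following form. If a finite group $H$ acts on a set, then every orbit $O$ satisfies

$$|\{(x,g):x\in O,\ g\in H,\ gx=x\}|=|H|.\tag{1}$$

### 3.2 Generative Flow Networks

Given terminal states $\mathcal X$ and a reward $R\ge0$, a GFlowNet seeks a sequential policy that terminates at $x$ with probability $R(x)/Z$, where $Z=\sum_{x\in\mathcal X}R(x)$. As in Kim et al. (2025), the states are isomorphism classes. We call an algorithm an *exact sampler* if it uses fair random bits and the class of its output has precisely this distribution.

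## 4. The Exact Sampling Problem

This section defines the rewards, reduces the problem to joining blocks along colored slots, and states the properties on which the sampler rests. Proofs are in Appendix A.

### 4.1 Problem Definition

**Definition 4.1 (Pooled reward).** A pooled reward has the form

$$R(G)=\rho\Big(\sum_{v\in V(G)}h(G,v)\Big),$$

with an *embedding* $h(G,v)\in\{0,\dots,M\}^d$ and a nonnegative rational *readout* $\rho$.

We consider two settings.

- **(A) Message passing.** The embedding is a function of $\chi_L(v)$, and $\mathcal X=\mathcal X_n$. Here we set $r=2$ and $b=1$.
- **(B) Bounded ring systems.** The embedding is any function of the isomorphism type of the ball of radius $L$ at $v$, and $\mathcal X=\mathcal X_n^{r,b}$ with $r\ge\max(2,2L+1)$.

The attribute sets and $\Delta,L,r,b$ are *fixed*, and constants may depend on them. The input consists of $n$, the finite table of values of $h$, and an oracle for $\rho$ whose values have at most $\beta$ bits. Put

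$$W=(n+1)(nM+1)^d .$$

A procedure is *efficient* if its expected time is $O((W\beta)^c)$ for an **absolute** constant $c$.

The form of the reward is less restrictive than it looks. Taking $h$ to be the indicator vector of the label or ball type gives $M=1$ and a constant $d$. This covers every function of the multiset of node embeddings. Local validity rules, such as valences, need one extra coordinate that counts violations.

### 4.2 Blocks and Assemblies

**Definition 4.2 (Block system).** A block system has a finite set of *colors* with an involution $e\mapsto\bar e$, and a finite set of *types*. Each type $a$ has a finite set $P_a$ of colored *slots*, a symmetric function $\delta_a:P_a^2\to\mathbb N$, and a permutation group $\Gamma_a$ on $P_a$ that preserves the colors and $\delta_a$.

An *assembly* is a nonempty finite set of typed blocks with a perfect matching of their slots, in which color $e$ is matched to color $\bar e$. Matched pairs are *links*. An isomorphism is a type-preserving bijection of blocks, together with an element of $\Gamma_a$ for each block of type $a$, that carries links to links.

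A *circuit* is a cyclic sequence of distinct links $(p_1,p_1'),\dots,(p_m,p_m')$ in which $p_i'$ and $p_{i+1}$ belong to the same block. Its length is $\sum_i(1+\delta(p_i',p_{i+1}))$. It is *short* if its length is at most $r$. An assembly is *valid* if it is connected and has no short circuit.

**Lemma 4.3 (Reduction).** *In either setting there is a block system, depending only on the fixed parameters, whose valid assemblies correspond bijectively, up to isomorphism, to the allowed graphs of all sizes. One can efficiently compute positive integer weights $w_a$ and a function $\phi$ supported on $\{1,\dots,W\}$ with the following property. If the assembly of $G$ has total weight $w$, then $\phi(w)=R(G)$ when $G$ has $n$ nodes, and $\phi(w)=0$ otherwise.*

Regard an assembly as a multigraph on its blocks. Its acyclic parts are described by three kinds of objects, whose generating functions record the weight in the exponent of $z$.

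- A *branch* of color $e$ is a tree of blocks with one unmatched slot, of color $e$, up to isomorphism. The generating function is $T_e(z)$.
- For $Q\subseteq P_a$, a *crown* is a block of type $a$ with a branch attached to each slot outside $Q$, up to the pointwise stabilizer $\Gamma_{a,Q}$ of $Q$. The generating function is $Y_{a,Q}(z)$.
- A *chain* joins a slot of color $e$ to a slot of color $f$. It is a single link or an oriented path of blocks with branches attached, up to isomorphism. Its length counts the links of the path, including those at its ends, plus $\delta$ across each block. Its *color* is $\varepsilon=(e,f,\lambda)$, where $\lambda$ is the length truncated at $r+2$. The generating function is $E_\varepsilon(z)$.

A valid assembly with at most one cycle is *rooted* by marking a slot. If there is a cycle, the slot must belong to one of its links. A single block without slots counts as rooted. Cutting the link at the root shows that the rooted classes have generating function

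$$J(z)=\sum_{a:P_a=\emptyset}z^{w_a}+\sum_eT_e(z)T_{\bar e}(z)+\sum_eE_{(e,\bar e,r+2)}(z).\tag{2}$$

**Lemma 4.4 (Acyclic parts).** *Branches, crowns, chains and rooted assemblies of a given weight at most $W$ can be efficiently counted, sampled uniformly and tested for isomorphism.*

### 4.3 Properties of Kernels

Suppose a valid assembly has at least two cycles. Repeatedly remove its leaves, and then replace each maximal path through blocks of degree two by a single link. The result is its *kernel*. Give each remaining slot the color of the chain that starts there.

Kernels are assemblies over a second fixed block system. Its colors are the triples $\varepsilon=(e,f,\lambda)$, with $\bar\varepsilon=(f,e,\lambda)$. A *kernel type* $\alpha$ is a chosen representative of a $\Gamma_a$-orbit of subsets $Q\subseteq P_a$ with $|Q|\ge3$, colored by triples whose first entries are the original colors. Its group $\Gamma_\alpha$ is the permutation group induced on $Q$ by the stabilizer of this colored subset. This group acts on the crowns counted by $Y_\alpha:=Y_{a,Q}$.

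A *census* $\kappa$ lists a number $k_\alpha$ of blocks for each kernel type and a number $l_\varepsilon$ of links for each class $\{\varepsilon,\bar\varepsilon\}$. Let $m_\varepsilon$ be the number of slots of color $\varepsilon$ on these blocks. The census is *balanced* if $m_\varepsilon=l_\varepsilon$ whenever $\varepsilon\ne\bar\varepsilon$, and $m_\varepsilon=2l_\varepsilon$ otherwise.

For a balanced census, number the blocks of each type. Let $\Pi_\kappa$ be the set of *pairings*, that is, perfect matchings of the slots that match $\varepsilon$ to $\bar\varepsilon$. The group $H_\kappa=\prod_\alpha\Gamma_\alpha\wr S_{k_\alpha}$ acts on this set. With the color products taken over classes, put

$$A(\kappa):=\frac{|\Pi_\kappa|}{|H_\kappa|}=\prod_{\varepsilon\ne\bar\varepsilon}l_\varepsilon!\ \prod_{\varepsilon=\bar\varepsilon}\frac{(2l_\varepsilon)!}{2^{l_\varepsilon}l_\varepsilon!}\ \prod_\alpha\frac1{k_\alpha!\,|\Gamma_\alpha|^{k_\alpha}}.\tag{3}$$

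A pairing is *admissible* if it is nonempty, connected and has no short circuit, where a link of color $(e,f,\lambda)$ now contributes $\lambda$ to the length.

A *decoration* assigns a crown to each block and a chain of the appropriate color to each slot, with linked slots receiving mutually reversed chains. Every pairing has the same number of decorations of weight $w$, namely

$$D(\kappa,w)=[z^w]\prod_\alpha Y_\alpha(z)^{k_\alpha}\prod_{\{\varepsilon,\bar\varepsilon\}}E_\varepsilon(z)^{l_\varepsilon}.\tag{4}$$

**Lemma 4.5 (Decomposition).** *Isomorphism classes of valid assemblies with at least two cycles correspond bijectively to $H_\kappa$-orbits of decorated admissible pairings, over all balanced $\kappa$. The correspondence preserves weight.*

The next three lemmas carry the argument. The first controls symmetry. Write $\mathrm{fix}(g)$ for the fraction of $\Pi_\kappa$ fixed by $g\in H_\kappa$.

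**Lemma 4.6 (Symmetry).** *There are an integer constant $C_1$ and probability distributions $\nu_\kappa$ on $H_\kappa$ such that*

$$\mathrm{fix}(g)\le C_1\nu_\kappa(g)$$

*for all balanced $\kappa$ and all $g$. For at most $W$ blocks, one can efficiently sample $\nu_\kappa$, evaluate $\nu_\kappa(g)$ and $\mathrm{fix}(g)$, and sample a uniform pairing fixed by $g$.*

Call a balanced census *feasible* if it has an admissible pairing.

**Lemma 4.7 (Admissibility).** *There are constants $C_0$ and $c_0>0$ with the following properties. Whether a balanced census is feasible depends only on its coordinates truncated at $C_0$. For a feasible census, a uniform pairing is admissible with probability at least $c_0$.*

The number of coordinates of a census grows with the number of possible neighborhoods. Listing all censuses would put that number in the exponent of the running time. The last lemma avoids this.

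**Lemma 4.8 (Summation).** *For $w\le W$, one can efficiently compute $\sum_{\kappa\text{ feasible}}A(\kappa)D(\kappa,w)$. If the sum is positive, one can efficiently sample $\kappa$ in proportion to its term.*

## 5. An Exact Sampler

Write $J_w=[z^w]J(z)$ and define

$$Z^+=\sum_{w=1}^W\phi(w)\Big(J_w+C_1\sum_{\kappa\text{ feasible}}A(\kappa)D(\kappa,w)\Big).\tag{5}$$

The sampler repeats the following trial until it accepts.

1. Choose a term $\phi(w)J_w$ or $\phi(w)C_1A(\kappa)D(\kappa,w)$ of (5) in proportion to its value.
2. For a term of the first kind, draw a uniform rooted assembly of weight $w$. Accept with probability $1/N$, where $N$ is its number of non-isomorphic rootings. The trial ends here.
3. For a term of the second kind, draw $g\sim\nu_\kappa$. Continue with probability $\mathrm{fix}(g)/(C_1\nu_\kappa(g))$, and otherwise reject.
4. Draw a uniform pairing fixed by $g$, and a uniform decoration of it of weight $w$. Accept if the pairing is admissible and $g$ fixes the decorated pairing.

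The output is the graph of the accepted assembly.

**Theorem 5.1 (Exact sampling).** *In settings (A) and (B), $Z^+$ is efficiently computable, and $Z^+=0$ if and only if $Z=0$. If $Z>0$, the algorithm outputs each $x\in\mathcal X$ with probability exactly $R(x)/Z$. Its expected running time is*

$$O\Big(\big((n+1)(nM+1)^d\beta\big)^c\Big)$$

*for an absolute constant $c$.*

**Implication.** For these rewards, the distribution of a perfectly trained symmetry-aware GFlowNet can be produced in polynomial time without training. Since $\rho$ is arbitrary, the theorem includes hard constraints and isolated modes, and lowering the temperature affects only the bit length $\beta$.

The linear dependence of the exponent on $d$ is necessary. Paths with $d+1$ node attributes realize $\Theta(n^d)$ attribute counts. If $\rho$ is supported on one unknown count vector, finding it takes $\Omega(n^d)$ queries.

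Indicator readouts give the following special cases. The second uses $L=2$.

**Corollary 5.2 (Uniform generation).** *For fixed $\Delta$, $L$ and attribute sets, one can sample exactly uniformly, in expected polynomial time, the unlabeled connected graphs with a prescribed histogram of the labels $\chi_L$. The same holds for a prescribed joint degree matrix.*

Setting (A) restricts the network, and setting (B) restricts the rings. Some restriction is needed. The proof of the next theorem adapts the classical tiling argument; compare Dawar & Kopczyński (2017).

**Theorem 5.3 (Unbounded ring systems).** *For every unary language $\mathcal L\in\mathsf{NP}$ there is a positive pooled reward on $\mathcal X_n$ with the following properties. It has $\Delta=4$, $d=3$, $M=1$, a fixed embedding determined by balls of radius two, and a readout computable in time polynomial in $n$. If its target distribution can be sampled within total variation distance $1/2$ in expected time polynomial in $n$, then $\mathcal L\in\mathsf{RP}$.*

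**Implication.** Some such reward has no polynomial-time sampler unless all unary $\mathsf{NP}$ languages lie in $\mathsf{RP}$. By padding, that would collapse nondeterministic exponential time to randomized exponential time. The obstruction applies to every GFlowNet that is trained and run in polynomial time.

**Estimating the likelihood.** A trial accepts with probability $Z/Z^+=\Omega(1/W)$. Hence $O(W/\eta^2)$ trials estimate $Z$ within a factor $1\pm\eta$ with probability at least $3/4$. This one estimate approximates the likelihoods $R(x)/Z$ of all graphs simultaneously.

**Computation.** The constants $C_0$ and $C_1$, the feasible truncations, and finitely many recurrences depend only on the fixed parameters and are built into the algorithm. We do not estimate them, and the leading constant is very large for realistic architectures.

## 6. Illustrative Example

Give reward one to the connected graphs, without attributes, that have two nodes of degree three and four of degree two. There are four such graphs. Three join the nodes of degree three by paths with $(0,1,3)$, $(0,2,2)$ or $(1,1,2)$ inner nodes. The fourth joins two triangles by an edge. Their automorphism groups have orders $2,4,4,8$, so an uncorrected GFlowNet at its optimum assigns them probabilities $4/9,\,2/9,\,2/9,\,1/9$.

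Our sampler would have the same bias if it accepted only when $g$ is the identity. Each further automorphism adds another $1/(|\mathrm{Aut}(G)|Z^+)$ to the probability of accepting $G$. Every graph therefore reaches the total $1/Z^+$, and the output is uniform.

## 7. Discussion and Conclusion

Unbiased molecule generation is tractable for message-passing rewards, and for all pooled local rewards when ring systems are bounded. The symmetries of blocks and trees can be exponentially numerous, but they can be handled exactly. The symmetries of the kernel have bounded expected number, so rejection takes care of them.

The result has three limitations. It is a complexity theorem, and we make no claim of practical speed. It does not cover networks with global attention in their intermediate layers. Finally, the sampler is not a Markov policy over `AddNode` and `AddEdge` actions. Whether such a policy can be found in polynomial time for the same rewards is left open.

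## A. Proofs

Throughout, $C$ denotes a constant that depends only on the fixed parameters and may change from line to line.

### A.1 Proof of Lemma 4.3

**Blocks.** Consider the connected attributed graphs with at most $b$ nodes in which every edge lies on a cycle of length at most $r$. Equip them with dangling attributed half-edges in all ways that respect the degree bound, and take one type for each isomorphism class. The slots are the half-edges, colored by their attributes, with $\bar e=e$. The group $\Gamma_a$ consists of the permutations of the slots induced by automorphisms. The value $\delta_a(p,p')$ is the distance in the block between the nodes carrying $p$ and $p'$.

An assembly expands to a multigraph by turning links into edges. A cycle through a link, including a loop or a pair of parallel edges, gives a circuit of no greater length. Conversely, a circuit gives a closed walk of the same length that uses each of its links once, and this walk contains a cycle through a link.

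Since $r\ge2$, an assembly is therefore valid exactly when its expansion is connected, is simple, and has the blocks as its $r$-ring systems. Graph isomorphisms preserve ring systems, so expansion is a bijection on isomorphism classes.

**Refinement.** A *slot orbit* is a type $a$ together with an orbit of $\Gamma_a$ on $P_a$. We refine a block system as follows.

For each type $a$, consider the maps $f$ that assign to each slot of color $e$ a slot orbit of color $\bar e$. Choose one representative from each $\Gamma_a$-orbit of such maps. The new type $(a,f)$ has slots $P_a$, function $\delta_a$, and the stabilizer of $f$ as its group. The new color of $p$ is the pair (old slot orbit of $p$, $f(p)$), and the involution exchanges the two entries.

In a refined assembly, $f(p)$ is necessarily the old slot orbit of the partner of $p$. Forgetting $f$ preserves validity and is a bijection on isomorphism classes:

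- In an old assembly, the partners define a map $f$ at each block. An element of $\Gamma_a$ brings it to its representative without changing any slot orbit. This gives surjectivity.
- An old isomorphism between refined assemblies carries each $f$ to the map at the image block. Both are representatives, so they are equal and the group element stabilizes $f$. This gives injectivity.

**Types determine embeddings.** Refine $L$ times. Unfold an assembly into its universal cover, which is a tree of original blocks. We claim that after $l$ refinements, the color of a slot determines, up to isomorphism, the first $l$ levels of the subtree behind it.

This is vacuous for $l=0$. After one more refinement, the color gives the previous type of the neighboring block and the slot of entry, up to a color-preserving element of the original group. By induction, the colors of the other slots of that block give the next $l$ levels. This proves the claim.

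Let $\hat G$ be the expansion of the universal cover, so that $\hat G\to G$ is a covering map. By the claim, the final type of a block determines the multiset of radius-$L$ balls in $\hat G$ around its nodes. Covering maps preserve $\chi_L$. In setting (A), the type therefore determines the embeddings of its nodes.

In setting (B), every closed walk of length at most $r$ in $G$ lifts to closed walks. Indeed, splitting at repeated nodes reduces this to single edges traversed twice and to cycles of length at most $r$. Such a cycle lies in a ring system, and ring systems lift isomorphically.

Since $2L\le r$, the covering map is injective on balls of radius $L$. It is surjective onto the corresponding ball by path lifting. Since $2L+1\le r$, every edge of that ball also lifts. The balls are thus isomorphic, and again the type determines the embeddings.

**Weights.** Let $B=nM+1$. Give a node with embedding $(h_1,\dots,h_d)$ the weight $B^d+\sum_ih_iB^{i-1}$, and let $w_a$ be the sum over the nodes of the block. The total weight lies in $[nB^d,(n+1)B^d)$ exactly when there are $n$ nodes. In that case its lowest $d$ digits in base $B$ form the pooled embedding. Define $\phi$ by applying $\rho$ to these digits on this interval, and set $\phi=0$ elsewhere. ∎

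### A.2 Proof of Lemma 4.4

We use Pólya's (1937) enumeration and the recursive method of Nijenhuis & Wilf (1978). By (1),

$$Y_{a,Q}(z)=\frac{z^{w_a}}{|\Gamma_{a,Q}|}\sum_{\gamma\in\Gamma_{a,Q}}\prod_{o}T_{\overline{e(o)}}\big(z^{|o|}\big),\qquad T_e(z)=\sum_{(a,p)}Y_{a,\{p\}}(z).$$

Here $o$ ranges over the cycles of $\gamma$ on $P_a\setminus Q$, and $e(o)$ is the color of $o$. The pairs $(a,p)$ represent the slot orbits of color $e$. Since $w_a\ge1$, these equations determine the coefficients in order of increasing weight. Coefficients up to weight $W$ have $O(W)$ bits.

To sample a crown, choose $\gamma$ in proportion to its contribution. Choose the weights of its cycles one at a time, using partial products. Then sample one branch recursively for each cycle and repeat it along that cycle. This gives a uniform pair consisting of $\gamma$ and an assignment fixed by $\gamma$. By (1), the crown is uniform. A branch is sampled by first choosing $(a,p)$. The recursion creates at most $W$ blocks.

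A chain is a sequence of entries with matching colors. Each entry consists of a type, a representative $(p,p')$ of an orbit of ordered pairs of distinct slots, and a crown for $Q=\{p,p'\}$. Dynamic programming over end colors, truncated length and weight counts and samples these sequences. Rooted assemblies follow from (2), where closing a chain merges its two end links and lowers its length by one.

A canonical string for a crown is the least tuple of canonical strings of its branches under $\Gamma_{a,Q}$. For branches and chain entries, first move the distinguished slots to their representatives. All groups have constant size, so these strings are efficiently computable and decide isomorphism. ∎

### A.3 Proof of Lemma 4.5

At each kernel block, apply an element of $\Gamma_a$ that brings its colored subset of slots to the chosen representative, and number the blocks of each kernel type. The removed trees and paths then define a decorated pairing. Conversely, substituting the crowns and chains into a connected decorated pairing gives an assembly with that kernel, because each kernel block has at least three slots.

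An isomorphism of assemblies preserves the kernel and the colors of chains. It therefore permutes the kernel blocks of each type, and acts at each by an element that stabilizes the representative. This defines some $g\in H_\kappa$ carrying one decorated pairing to the other. Conversely, such a $g$ extends to an isomorphism, since corresponding crowns and oriented chains are equal as isomorphism classes.

Finally, a circuit cannot enter an attached tree, and it traverses in full every chain that it enters. Truncating lengths at $r+2$ does not change which circuits are short. Hence the assembly is valid exactly when the pairing is admissible. ∎

### A.4 Proof of Lemma 4.6

Estimates of this kind for one color go back to Bollobás (1982); see also Goldberg & Jerrum (1999).

**The proposal.** Consider one kernel type, with $k\ge1$ blocks, group $\Gamma$ and $P\ge3$ slots per block. An element of $\Gamma\wr S_k$ has *shape* $(t,c,j)$ if it moves $t$ blocks in $c$ nontrivial cycles and acts nontrivially on the slots of $j$ of the remaining blocks. The number of elements of this shape is

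$$N(t,c,j)=\binom kt\,\mathrm{der}(t,c)\,|\Gamma|^t\binom{k-t}j(|\Gamma|-1)^j.$$

Here $\mathrm{der}(t,c)$ counts derangements with $c$ cycles. They can be counted and sampled through

$$\mathrm{der}(t,c)=(t-1)\big(\mathrm{der}(t-1,c)+\mathrm{der}(t-2,c-1)\big).$$

Listing the cycles in any of their $c!$ orders gives a sequence of $t$ blocks and a composition of $t$. Hence

$$N(t,c,j)\le C^{t+j}\,\frac{k^t}{c!}\,\frac{k^j}{j!}.\tag{6}$$

Independently for each type, choose a shape that occurs with probability proportional to $2^{-(t+c+j)}$, and then a uniform element of that shape. This defines $\nu_\kappa$. Each normalizing sum is at most $8$, so

$$\nu_\kappa(g)\ge\prod_\alpha\frac{2^{-(t_\alpha+c_\alpha+j_\alpha)}}{8\,N_\alpha(t_\alpha,c_\alpha,j_\alpha)}.\tag{7}$$

**Fixed pairings.** A pairing fixed by $g$ matches each cycle of $g$ on the slots to a cycle of the same length $\ell$. Two distinct cycles can be matched in $\ell$ ways. A cycle can be matched to itself only if $\varepsilon=\bar\varepsilon$ and $\ell$ is even, and then in one way.

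For $\varepsilon\ne\bar\varepsilon$, the two colors must have the same number $u$ of $\ell$-cycles, which contribute $u!\,\ell^u$. For $\varepsilon=\bar\varepsilon$, the contribution $F(u)$ satisfies

$$F(u)=\mathbf 1[\ell\text{ even}]\,F(u-1)+(u-1)\,\ell\,F(u-2),\qquad F(0)=1.$$

These formulas count and sample the fixed pairings efficiently.

**The bound.** Assume $\mathrm{fix}(g)>0$. Suppose $g$ moves $s$ of the $m$ slots of color $\varepsilon$, in $u$ nontrivial cycles. The product of the cycle lengths is at most $2^s$, and $m!/(m-s)!\ge(m/3)^s$.

If $\varepsilon\ne\bar\varepsilon$, the fraction of matchings of this class fixed by $g$ is at most

$$2^su!\,(m-s)!/m!\le C^su!/m^s.$$

If $\varepsilon=\bar\varepsilon$, a fixed matching induces an involution on the $u$ cycles. There are at most $\sum_i\binom u{2i}(2i-1)!!\le2^u\sqrt{u!}$ involutions. The fraction is therefore at most

$$\frac{2^s\,2^u\sqrt{u!}}{(m-1)(m-3)\cdots(m-s+1)}\le\Big(\frac{C^su!}{m^s}\Big)^{1/2}.$$

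Together these give $\mathrm{fix}(g)^2\le\prod_\varepsilon C^{s_\varepsilon}u_\varepsilon!/m_\varepsilon^{s_\varepsilon}$, where the product runs over all colors.

Now regroup by types. Let $s_\alpha$ and $u_\alpha$ count the moved slots and their cycles on blocks of type $\alpha$. We have $m_\varepsilon\ge k_\alpha$ whenever type $\alpha$ has a slot of color $\varepsilon$. By the multinomial theorem,

$$\prod_\varepsilon u_\varepsilon!\le\Big(\sum_\alpha u_\alpha\Big)!\le\prod_\alpha C^{u_\alpha}u_\alpha!.$$

Thus $\mathrm{fix}(g)^2\le\prod_\alpha C^{s_\alpha}u_\alpha!/k_\alpha^{s_\alpha}$.

For one type, let $s'$ count the moved slots on unmoved blocks. Then

$$2j\le s'\le Pj,\qquad s_\alpha=Pt+s',\qquad u_\alpha\le Pc+\lfloor s'/2\rfloor.$$

It follows that

$$u_\alpha!\le C^{t+j}(c!)^P\lfloor s'/2\rfloor!\le C^{t+j}(c!)^P\,j!\,(Pk)^{s'/2-j}.$$

Using $P\ge3$, $c!\le k^t$ and $s'\ge2j$, we obtain

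$$\frac{C^{s_\alpha}u_\alpha!}{k^{s_\alpha}}\le C^{t+j}\Big(\frac{c!}{k^t}\Big)^3\frac{j!}{k^{2j}}.\tag{8}$$

By (6), (7) and (8), the ratio $\mathrm{fix}(g)/\nu_\kappa(g)$ is at most a product, over the types, of terms

$$8\,C^{t+j}\Big(\frac{c!}{k^t}\Big)^{1/2}(j!)^{-1/2}\le8\,C^{t+j}\,t^{-t/4}(j!)^{-1/2}.$$

The last step uses $c\le t/2$ and $k\ge t$. The right side is bounded uniformly in $t$ and $j$, and the number of types is fixed. ∎

### A.5 Proof of Lemma 4.7

Let $I$ index the coordinates of a census, and fix a point $\kappa^*$ of the compact space $(\mathbb N\cup\{\infty\})^I$. Let $\mathcal U(\kappa^*,\Lambda)$ be the open set of points that agree with $\kappa^*$ on its finite coordinates and are at least $\Lambda$ on the others. We prove that for some $\Lambda$, the probability of admissibility is either identically zero or bounded below on the balanced censuses in this set.

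This suffices. Finitely many such sets cover the space, and we take $C_0$ larger than all their thresholds and finite coordinates. Two censuses with the same truncation then belong to the same sets of the cover.

Call a kernel type or color *abundant* if its coordinate in $\kappa^*$ is infinite, and *rare* otherwise. If an abundant type has a slot of rare color, then $\mathcal U(\kappa^*,\Lambda)$ contains no balanced census for large $\Lambda$. We may therefore assume that the slots of rare colors lie on blocks of rare types. They form a fixed finite set.

**A necessary condition.** For a pairing $\pi_0$ of these slots, form an auxiliary graph. It has a vertex for each block of rare type, for each abundant type, and for each abundant color class. Its edges are the links of $\pi_0$, together with edges from each block or type to the abundant color classes of its slots.

Call $\pi_0$ *promising* if it has no short circuit and the auxiliary graph is nonempty and connected. This notion depends only on $\kappa^*$. An admissible pairing restricts to a promising one. Hence the probability is zero if no promising $\pi_0$ exists. Otherwise fix one. It occurs with a positive probability that does not depend on the census.

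**Abundant colors are rarely split.** Consider a set of blocks containing $\sigma_\alpha$ blocks of type $\alpha$ and $\mu_\varepsilon$ slots of color $\varepsilon$. Put

$$N_\sigma=\prod_\alpha\binom{k_\alpha}{\sigma_\alpha},\qquad Q_\sigma=\prod_\varepsilon\binom{m_\varepsilon}{\mu_\varepsilon}.$$

Every type has at least three slots, so Vandermonde's identity gives $Q_\sigma\ge N_\sigma^3$.

For a class with $\varepsilon\ne\bar\varepsilon$, the probability that no link leaves the set is $\binom m\mu^{-1}$ if $\mu_\varepsilon=\mu_{\bar\varepsilon}$, and zero otherwise. For $\varepsilon=\bar\varepsilon$, it is zero or $\binom{m/2}{\mu/2}/\binom m\mu\le\binom m\mu^{-1/2}$. The set is therefore a union of components with probability at most $Q_\sigma^{-1/2}$.

If the set contains some but not all slots of an abundant color, then $Q_\sigma\ge\Lambda$. The probability that some abundant color meets two components is thus at most

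$$\sum_{\sigma:\,Q_\sigma\ge\Lambda}N_\sigma Q_\sigma^{-1/2}\le\Lambda^{-1/12}\sum_\sigma N_\sigma^{-1/4}\le C\Lambda^{-1/12}.\tag{9}$$

The last sum is bounded because $\binom ki\ge2^{\min(i,k-i)}$. If the pairing extends $\pi_0$ and no abundant color meets two components, then it is connected, since the auxiliary graph is.

**Short circuits.** Condition on $\pi_0$. We use switchings in the manner of McKay et al. (2004). Every short circuit contains a link of abundant color. Let $X$ count the links of abundant color that lie on short circuits. Let $K$ be a constant bounding the number of slots on blocks within $r+2$ links of any given block.

Suppose $p$ has abundant color $\varepsilon$ and its link $\{p,p'\}$ lies on a short circuit. Choose a slot $q$ of color $\varepsilon$ whose block is more than $r+2$ links from that of $p$. There are at least $m_\varepsilon-K$ choices. Writing $q'$ for the partner of $q$, replace the two links by $\{p,q'\}$ and $\{q,p'\}$.

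The rest of the circuit survives, so $p'$ is still one of at most $K$ slots near $p$. The new pairing, together with $p$ and $p'$, determines the old pairing and $q$. Hence the link at $p$ lies on a short circuit with probability at most $K/(m_\varepsilon-K)$. Summing over $p$ gives $\mathbb EX\le K'$ for large $\Lambda$, where $K'$ is an integer constant independent of $\Lambda$.

Now suppose $1\le X\le2K'$, and require in addition that $\{q,q'\}$ lie on no short circuit. For large $\Lambda$, at least $m_\varepsilon/2$ choices remain. No new link lies on a short circuit, for the following reason. Such a circuit cannot pass along old links from the blocks of $p,p'$ to those of $q,q'$, since these are too far apart. It must therefore use both new links and contain a segment from $q$ to $q'$. That segment would form a short circuit with the old link $\{q,q'\}$, a contradiction.

The switch thus strictly decreases $X$. For each color, a given pairing arises from at most $Km_\varepsilon$ switches. Therefore

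$$\Pr(X=i)\le C\Pr(X<i)\qquad(1\le i\le2K').$$

Markov's inequality gives $\Pr(X\le2K')\ge1/2$, so $\Pr(X=0)\ge\frac12(1+C)^{-2K'}$.

Removing the conditioning and using (9), the probability of admissibility is at least

$$\tfrac12(1+C)^{-2K'}\Pr(\pi_0)-C\Lambda^{-1/12}.$$

For large $\Lambda$ this is a positive constant. ∎

### A.6 Proof of Lemma 4.8

We first evaluate a general sum. The existence of a recurrence follows Fasenmyer's method as developed by Wilf & Zeilberger (1992). Avoiding a degenerate recurrence by deforming its parameters is in the spirit of Harvey (2015).

For $x\in\mathbb N^m$, write $|x|=\sum x_i$, $x!=\prod x_i!$ and $y^x=\prod y_i^{x_i}$. Let $(u)_k=u(u+1)\cdots(u+k-1)$.

**Lemma A.1.** *Fix $m\ge1$, finitely many linear forms $U_i$ on $\mathbb Z^m$ with nonnegative integer coefficients, signs $\sigma_i=\pm1$, and finitely many integer linear forms $V_j$. Given $N$, positive integers $u_i$, integers $v_j$ and rationals $y_1,\dots,y_m$, the sum*

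$$\sum_{\substack{x\in\mathbb N^m,\ |x|=N\\V_j(x)=v_j\text{ for all }j}}\frac{y^x}{x!}\prod_i\big((u_i)_{U_i(x)}\big)^{\sigma_i}\tag{10}$$

*can be computed in time polynomial in $N$ and the input length, with an absolute exponent.*

*Proof.* Treat $\theta=(u,c,y)$ as indeterminates, with one $c_j$ for each $V_j$. Define

$$t(x)=\frac1{x!}\prod_i\big((u_i)_{U_i(x)}\big)^{\sigma_i}\prod_j\frac1{c_j+V_j(x)}$$

on $\mathbb N^m$, and $t=0$ elsewhere. Let $S_N(\theta)=\sum_{|x|=N}y^xt(x)$.

**A recurrence.** For $x\in\mathbb N^m$ and $s\in\{0,\dots,K\}^m$,

$$\frac{t(x-s)}{t(x)}=\prod_{i=1}^m\prod_{k=0}^{s_i-1}(x_i-k)\ \prod_i\prod_{k=1}^{U_i(s)}\big(u_i+U_i(x)-k\big)^{-\sigma_i}\ \prod_j\frac{c_j+V_j(x)}{c_j+V_j(x)-V_j(s)}.$$

No denominator vanishes, since each contains an indeterminate. The formula also holds when $x-s\notin\mathbb N^m$, because the first product is then zero.

These $(K+1)^m$ ratios have a common denominator made of $O(K)$ such linear factors. Over it, the numerators have degree $O(K)$ in $x$. Substitute $x_m=N-x_1-\dots-x_{m-1}$, with $N$ an indeterminate. The numerators then lie in a vector space of dimension $O(K^{m-1})$ over $\mathbb Q(u,c,N)$.

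For a large constant $K$ they are linearly dependent. Hence there are polynomials $q_s(N)\in\mathbb Z[u,c,N]$, not all zero, such that $\sum_sq_s(|x|)\,t(x-s)=0$ on $\mathbb N^m$. Multiplying by $y^x$ and summing over $|x|=N$ gives

$$\sum_ip_i(N;\theta)\,S_{N-i}(\theta)=0,\qquad p_i=\sum_{|s|=i}q_s(N)\,y^s.\tag{11}$$

The $q_s$ do not involve $y$, so some $p_i$ is nonzero. Let $i_0$ be the least such index. There is a constant $N_0$ such that $p_{i_0}(N';\cdot)$ is a nonzero polynomial for every integer $N'\ge N_0$. None of these data depends on the input.

**Evaluation.** Return to the numerical input, and restrict to the line

$$\theta(\eta)=(u,-v,y)+\eta\,\omega,\qquad\omega=(\xi,\xi^{B},\xi^{B^2},\dots),$$

where the constant $B\ge2$ exceeds the total degree of $p_{i_0}$.

For each $N'\ge N_0$, the top homogeneous part of $p_{i_0}(N';\cdot)$, evaluated at $\omega$, is a nonzero polynomial in $\xi$ of bounded degree. A search therefore finds a positive integer $\xi=O(N+1)$ that is a root of none of these polynomials for $N_0\le N'\le N+i_0$. With this choice, every leading coefficient needed in (11) is a nonzero element of $\mathbb Q(\eta)$. The denominators of $t$ also remain nonzero.

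Compute a constant number of initial values directly. Then use (11) to compute $S_N(\theta(\eta))$, reducing to lowest terms at each step. This takes $O(N)$ operations in $\mathbb Q(\eta)$.

To bound the size of the intermediate values, look at their defining sums. Each has at most $(N+1)^m$ terms, and a common denominator consisting of an integer and $O(N)$ linear factors. Its numerator and denominator therefore have degree $O(N)$ and coefficients with $O(N(\ell+\log N))$ bits, where $\ell$ is the input length. Reduction to lowest terms takes polynomial time and preserves polynomial size. The dimension $m$ enters only the implied constants.

Finally, multiply by $\prod_j\eta\,\omega_{c_j}$ and let $\eta\to0$. The factor

$$\frac{\eta\,\omega_{c_j}}{\eta\,\omega_{c_j}+V_j(x)-v_j}$$

tends to the indicator of $V_j(x)=v_j$. All other factors are regular at $\eta=0$, because $u_i>0$. The limit is (10). ∎

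*Proof of Lemma 4.8.* It suffices to compute the sum with any subset of the coordinates prescribed. We can then sample the coordinates one at a time, since each has $O(W)$ possible values in a nonzero term.

By Lemma 4.7, the sum splits into a constant number of parts, one for each feasible truncation. In each part, every coordinate is either fixed or has the form $C_0+x_i$ with $x_i\in\mathbb N$. If all are fixed, there is at most one term.

Otherwise, balance is a system of equations $V_j(x)=v_j$. The forms $V_j$ depend only on which coordinates are free. Each factorial in (3) that depends on $x$ is a constant multiple of $(C_0+1)_{x_i}$ or $(2C_0+1)_{2x_i}$. The factor $1/x!$ required in (10) is canceled by including $\prod_i(1)_{x_i}$.

Truncate the series in (4) at degree $W$, and restrict to $|x|\le CW$, which loses no term of weight at most $W$. Before the coefficient is extracted, the sum is now a polynomial in $z$ of degree $O(W^2)$. At an integer $z$, its value is an explicit factor times a sum of $O(W)$ instances of (10). Evaluate it at $O(W^2)$ small integers, interpolate, and read off the coefficient of $z^w$. ∎

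### A.7 Proof of Theorem 5.1

By Lemmas 4.4 and 4.8, $Z^+$ is efficiently computable. A valid assembly of weight $w$ exists exactly when the bracket in (5) is positive. Hence $Z^+=0$ if and only if $Z=0$. Assume that both are positive.

**Exactness.** Fix a class of valid assemblies of weight $w$. Suppose first that it has at most one cycle and $N$ non-isomorphic rootings. Each rooting is drawn with probability $\phi(w)/Z^+$ and accepted with probability $1/N$. One trial therefore accepts the class with probability $\phi(w)/Z^+$.

Otherwise, by Lemma 4.5, the class is an $H_\kappa$-orbit of decorated admissible pairings. Fix one of them and an element $g$ that fixes it. A trial produces this pair with probability

$$\frac{\phi(w)\,C_1A(\kappa)D(\kappa,w)}{Z^+}\cdot\frac{\mathrm{fix}(g)}{C_1}\cdot\frac1{\mathrm{fix}(g)\,|\Pi_\kappa|}\cdot\frac1{D(\kappa,w)}=\frac{\phi(w)}{Z^+|H_\kappa|}.$$

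By (1), the orbit has exactly $|H_\kappa|$ such pairs. This class too is accepted with probability $\phi(w)/Z^+$.

By Lemma 4.3, a trial thus accepts each $x\in\mathcal X$ with probability $R(x)/Z^+$, and accepts nothing else. The first accepted output has distribution $R/Z$.

**Running time.** Step 2 accepts with probability $\Omega(1/W)$, since there are $O(W)$ slots. Step 3 draws the identity and continues with probability $1/C_1$. Step 4 then accepts with probability at least $c_0$, by Lemma 4.7. The expected number of trials is therefore $O(W)$.

Each trial is efficient by Lemmas 4.4, 4.6 and 4.8. A uniform decoration is drawn by choosing the weights of its $O(W)$ parts one at a time from partial products in (4), and then sampling each part uniformly. Canonical strings count the rootings and decide whether $g$ fixes the decoration. All probabilities are rationals of polynomial bit length, so fair bits realize them exactly in expected polynomial time. ∎

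### A.8 Proof of Theorem 5.3

We use the standard simulation of a nondeterministic machine by tiles (van Emde Boas, 1997). It provides a finite set of square tiles with matching rules, rules for the four boundaries, a subset of *input* tiles, and a strictly increasing polynomial $p$. These have two properties:

- A correctly tiled rectangle with exactly $N$ input tiles exists only if $1^N\in\mathcal L$.
- If $1^N\in\mathcal L$, there is such a rectangle of size $p(N)\times p(N)$.

Let a node attribute consist of a tile and a position in $\mathbb Z_3^2$. Call a node $v$ *correct* if the following hold.

1. The position of each neighbor differs from that of $v$ by one of the four unit vectors, and each vector occurs at most once. This defines the directions north, south, east and west.
2. Let $X$ and $Y$ be perpendicular directions, and suppose $v$ has an $X$-neighbor $u$. Then $u$ has a $Y$-neighbor if and only if $v$ does. In that case, the walks $XY$ and $YX$ from $v$ end at the same node.
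3. The tile at $v$ matches the neighboring tiles, and obeys the boundary rule in each direction without a neighbor.

Correctness is determined by the ball of radius two. Let the three coordinates of $h(G,v)$ indicate that $v$ is incorrect, that $v$ has neither a west nor a south neighbor, and that $v$ carries an input tile. Set $\rho=1$ on the vector $(0,1,N)$ when $n=p(N)^2$, and $\rho=2^{-n^3}$ otherwise.

Suppose a connected graph has reward one. Start at its unique node without a west or south neighbor. The eastward map is injective and this node is not in its image, so the walk east is a finite path. The same holds for the walk north.

By condition 2, no node of the first row has a south neighbor. Moreover, for each row, either no node has a north neighbor or the north neighbors form a maximal west–east path of the same length. The rows obtained in this way are closed under adjacency, so they exhaust the graph. Their nodes are distinct, because the numbers of available steps west and south determine the coordinates. The graph is therefore a correctly tiled rectangle, and $1^N\in\mathcal L$.

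Conversely, if $1^N\in\mathcal L$, a graph of reward one exists for $n=p(N)^2$. Since $|\mathcal X_n|=2^{O(n^2)}$, the graphs of reward one then carry target probability at least $9/10$ for large $N$. A sampler within total variation distance $1/2$ returns one with probability at least $2/5$.

Stop the sampler after ten times its expected time bound, and accept $1^N$ if it has returned a graph of reward one. This test runs in polynomial time and never accepts outside $\mathcal L$. It accepts all sufficiently long members of $\mathcal L$ with probability at least $3/10$. Hence $\mathcal L\in\mathsf{RP}$. ∎
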